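# A Counting Proof That Minimizing Disagreements Tracks Drifting Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Helmbold and Long showed that a slowly changing target, taken from a class of VC-dimension $d$, can be tracked by any algorithm that minimizes disagreements with the recent examples to within a factor $k$. We give a short proof of their theorem from first principles. The $r$th power of the error of a hypothesis is the probability that it is wrong on $r$ new points in a row, and we bound this probability by counting $r$-element subsets. No uniform convergence theorem or Chernoff-type bound is used.

The proof also improves the constants and removes one of the two conditions on the number of examples. The resulting algorithm has mistake probability at most $\epsilon$ at drift rates up to $\epsilon^2/(300kd\ln\frac{24}{\epsilon})$.

## 1 Introduction

Helmbold and Long (1994) explain tracking through Rip van Winkle, who wakes from time to time and is asked one question about a world that changed while he slept. Suppose that one morning the villagers ask him $r$ questions instead. If his opinions are often wrong, he has a fair chance of missing all $r$. But if he missed all $r$ with opinions that fit his past experience, his errors would be suspiciously concentrated on the last few of many randomly ordered questions. This paper turns that observation into a proof.

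To be precise, points $x_1,x_2,\ldots$ are drawn independently from a distribution $D$, and $x_i$ is labeled by a target $f_i$. The targets are fixed in advance and belong to a class $\mathcal H$ of VC-dimension $d$. Suppose that after $m$ trials an algorithm, with probability at least $1-\epsilon/6$, predicts using a member of $\mathcal H$ whose number of disagreements with the examples is at most $k$ times the minimum. The main theorem of Helmbold and Long (their Theorem 3) says that the next prediction is wrong with probability at most $\epsilon$, provided that

$$\sum_{i=1}^m \mathbf{Pr}_{x\in D}(f_i(x)\ne f_{m+1}(x))\le \frac{m\epsilon}{24k} \tag{1.1}$$

and

$$m\ge\max\left(\frac{192d}{\epsilon}\ln\frac{192}{\epsilon},\ \frac{72k}{\epsilon}\ln\frac6\epsilon\right). \tag{1.2}$$

This paper contains:

- an inequality, proved by one count, that compares the error of any hypothesis in $\mathcal H$ with its error on the sample (Lemma 2),
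- a derivation of the Helmbold–Long theorem from it, with (1.2) weakened to $m\ge\frac{24d}{\epsilon}\ln\frac{24}{\epsilon}$ (Theorem 3), and
- a tolerable drift rate in which their factor $k(d+k)$ is replaced by $kd$ (Corollary 4).

The original proof has two probabilistic parts. A Chernoff bound limits the number of outdated labels. A uniform convergence theorem, quoted from Blumer, Ehrenfeucht, Haussler and Warmuth (1989), then excludes inaccurate hypotheses that nearly fit the sample. Most of the work lies inside the quoted theorem, whose proof needs a lemma showing that a second sample reflects the true error, an exponential tail bound for a random permutation of the two samples, and Sauer's lemma.

Of these tools we keep only Sauer's lemma, which we prove, and the symmetry of the sample. We ask that *every* new point be a mistake. For a hypothesis of error $p$ this has probability exactly $p^r$, so we need no lemma about the accuracy of a second sample. The tail bound for permutations becomes the fact that a random $r$-element subset of $n$ things lies inside a given $b$-element set with probability at most $(b/n)^r$. The resulting error bound is linear in the number of outdated labels, so only the mean of that number is needed. The triangle inequality that brings in the outdated labels is Helmbold and Long's.

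Hanneke, Kanade and Yang (2015) analyze an algorithm that adapts to the rate of drift, and Vertovec, Margellos and Prandini (2024) prove a high-confidence bound for exact minimization. Both proofs have the same two parts as the original. Vertovec, et al also point out that the original proof substitutes an upper bound on a mean for the mean itself in the Chernoff bound. A standard form of that bound justifies the step, but here the issue does not arise.

Long (1999) tolerates drift of order $\epsilon^2/d$ using a different algorithm, based on the one-inclusion graph. Mohri and Muñoz Medina (2012) simplify the analysis of the agnostic problem, where the tolerable drift is of the smaller order $\epsilon^3/d$.

Zhivotovskiy and Hanneke (2018, Lemmas 4 and 5), following Liang, Rakhlin and Sridharan (2015), bound expected error linearly in expected sample error for a stationary target. Those lemmas give the shortest route to the tracking theorem that we know how to assemble from earlier work, and it too would remove the second condition in (1.2). That route symmetrizes a shifted empirical process, introduces random signs, and applies an exponential-moment maximal inequality. The single count in Lemma 2 replaces all three steps.

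Vapnik and Chervonenkis (1971) introduced the idea of adding points to a sample and permuting the whole. Second samples of a different size from the first appear in Komlós, Pach and Woeginger (1992) and, with exact hypergeometric tails, in Leboeuf, LeBlanc and Marchand (2021). Reading a moment of the error as the probability of an event about extra points is familiar from scenario optimization (Campi and Garatti, 2008). Lemma 2 combines these ideas with a weighting that handles all values of the sample error at once. We have not seen it stated elsewhere.

## 2 Notation and Mathematical Preliminaries

Write $[n]$ for $\{1,\ldots,n\}$. Like Helmbold and Long, we assume that all sets under discussion are measurable.

Let $\mathcal H$ be a class of $\{0,1\}$-valued functions on a set $X$, identified when convenient with subsets of $X$. A family of sets *shatters* $Y$ if every subset of $Y$ is the intersection of $Y$ with a member of the family. The *VC-dimension* $d$ of $\mathcal H$ is the largest size of a set it shatters, and we assume $1\le d<\infty$. Let $\Pi(n)$ be the maximum, over $x_1,\ldots,x_n\in X$, of the number of distinct vectors $(g(x_1),\ldots,g(x_n))$ with $g\in\mathcal H$.

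The points $x_1,x_2,\ldots$ are drawn independently from a distribution $D$ on $X$, after the targets $f_1,f_2,\ldots\in\mathcal H$ have been fixed. On trial $m+1$, a *tracking algorithm* receives the *sample* $(x_1,f_1(x_1)),\ldots,(x_m,f_m(x_m))$, the point $x_{m+1}$, and random bits $\sigma$ independent of the points. It makes a *mistake* if its output differs from $f_{m+1}(x_{m+1})$. It *predicts using* $h$ if it selects $h$ from the sample and $\sigma$, and then outputs $h(x_{m+1})$.

A function $h$ *disagrees* with the $i$th example if $h(x_i)\ne f_i(x_i)$. For $k\ge1$, a *$k$-minimizer* for a sample is a member of $\mathcal H$ that has at most $k$ times as many disagreements with the sample as any member of $\mathcal H$.

The targets are *$(\Delta,D)$-admissible* if $\mathbf{Pr}_{x\in D}(f_t(x)\ne f_{t+1}(x))\le\Delta$ for every $t$. An algorithm *$(\epsilon,\Delta)$-tracks* $\mathcal H$ if, from some fixed trial onward, its mistake probability is at most $\epsilon$ for every $D$ and all $(\Delta,D)$-admissible targets.

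## 3 Runs of mistakes and the error of a hypothesis

We begin with a convenient form of Sauer's lemma. The usual induction is included so that nothing need be quoted.

**Lemma 1 (Vapnik and Chervonenkis (1971), Sauer (1972), Shelah (1972)):** *For $0<\theta\le1$, we have $\Pi(n)\le\theta^{-d}(1+\theta)^n$.*

**Proof:** It suffices to prove this bound on the size of any family $\mathcal F$ of subsets of $[n]$ that shatters no set of size $d+1$. If $n=0$ or $d=0$, then $|\mathcal F|\le1$. Otherwise let $\mathcal F_0$ consist of the members that omit $n$, and let $\mathcal F_1$ consist of the other members with $n$ deleted. If $\mathcal F_0\cup\mathcal F_1$ shatters $Y$, then so does $\mathcal F$. If $\mathcal F_0\cap\mathcal F_1$ shatters $Y$, then $\mathcal F$ shatters $Y\cup\{n\}$. By induction on $n$,

$$|\mathcal F|=|\mathcal F_0\cup\mathcal F_1|+|\mathcal F_0\cap\mathcal F_1|\le(\theta^{-d}+\theta^{-(d-1)})(1+\theta)^{n-1}=\theta^{-d}(1+\theta)^n. \qquad\Box$$

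The next lemma is the count. In it, $q$ is the fraction of points that $h$ would have wrong if the sample were followed by $r$ mistakes in a row.

**Lemma 2:** *Fix $f\in\mathcal H$ and positive integers $m$ and $r$. Let $h\in\mathcal H$ depend in any way on $x_1,\ldots,x_m$ and $\sigma$, and put*

$$p=\mathbf{Pr}_{x\in D}(h(x)\ne f(x)),\qquad s=|\{i\in[m]:h(x_i)\ne f(x_i)\}|,\qquad q=\frac{s+r}{m+r}.$$

*Then*

$$\mathbf E\big((p/q)^r\big)\le\Pi(m+r). \tag{3.1}$$

**Proof:** Let $n=m+r$. The *error set* of $g\in\mathcal H$ is $\{i\in[n]:g(x_i)\ne f(x_i)\}$. Let $\mathcal B$ be the family of distinct error sets, so that $|\mathcal B|\le\Pi(n)$. For each $r$-element set $T\subseteq[n]$, define

$$W(T)=\sum_{B\in\mathcal B:\ B\supseteq T}\left(\frac n{|B|}\right)^r .$$

A set $B$ with at least $r$ elements contains a fraction $\prod_{j=0}^{r-1}\frac{|B|-j}{n-j}\le(|B|/n)^r$ of the sets $T$. Each $B$ therefore adds at most $1$ to the average of $W(T)$ over $T$, and this average is at most $\Pi(n)$. Permuting $x_1,\ldots,x_n$ preserves their joint distribution, so $\mathbf E(W(T))$ is the same for every $T$. In particular, for $T_0=\{m+1,\ldots,n\}$,

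$$\mathbf E(W(T_0))\le\Pi(n).$$

Now condition on $x_1,\ldots,x_m$ and $\sigma$, which fixes $h$, $p$ and $q$. With probability $p^r$, $h$ differs from $f$ on all of $x_{m+1},\ldots,x_n$. Its error set then contains $T_0$ and has $s+r$ elements, so $W(T_0)\ge q^{-r}$. Hence $\mathbf E(W(T_0))\ge\mathbf E(p^rq^{-r})$. $\Box$

We can now prove the tracking theorem. The case $\epsilon>1$ is trivial, and (1.2) implies (3.2) below, so the following statement contains that of Helmbold and Long.

**Theorem 3:** *Let $0<\epsilon\le1$, $k\ge1$, and*

$$m\ge\frac{24d}{\epsilon}\ln\frac{24}{\epsilon}. \tag{3.2}$$

*Suppose that, with probability at least $1-\epsilon/6$, the tracking algorithm $A$ predicts on trial $m+1$ using a $k$-minimizer for the first $m$ examples. If the distribution $D$ and the targets satisfy (1.1), then $A$ makes a mistake on trial $m+1$ with probability at most $\epsilon$.*

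**Proof:** Put $f=f_{m+1}$, $\theta=\epsilon/24$ and $r=\lceil3\theta m\rceil$. Condition (3.2) says that $\theta^{-d}\le e^{\theta m}$. In particular $\theta m\ge1$, so $r\le4\theta m$.

Let $h$ be the $k$-minimizer used by $A$ when it uses one, and let $h=f$ otherwise. Define $p$, $s$ and $q$ as in Lemma 2. The probability of a mistake is at most $\epsilon/6+\mathbf E(p)$. We always have

$$p\le3q+\left(\frac p{3q}\right)^r, \tag{3.3}$$

because either $p\le3q$ or the last term exceeds $1$. We bound the expectation of each term.

Let $N$ be the number of disagreements of $f$ with the sample. By (1.1), $\mathbf E(N)\le\theta m/k$. Since $f\in\mathcal H$, the hypothesis $h$ has at most $kN$ disagreements. Wherever $h$ and $f$ differ on the sample, one of them disagrees with the label, so $s\le kN+N\le2kN$. Thus

$$\mathbf E(q)\le\frac{2k\,\mathbf E(N)+r}{m}\le6\theta. \tag{3.4}$$

For the other term, apply Lemmas 2 and 1 and note that $(1+\theta)/3\le25/72<1/e$. This gives

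$$\mathbf E\left(\left(\frac p{3q}\right)^r\right)\le\theta^{-d}(1+\theta)^m\left(\frac{1+\theta}3\right)^r\le e^{\theta m}e^{\theta m}e^{-3\theta m}=e^{-\theta m}\le\theta^d\le\theta. \tag{3.5}$$

The probability of a mistake is therefore at most $4\theta+18\theta+\theta=23\theta<\epsilon$. $\Box$

As Helmbold and Long observed, one obtains a guarantee for all later trials by discarding old examples. The following corollary covers their Corollaries 4 and 5.

**Corollary 4:** *Let $\epsilon$, $k$ and $m$ be as in Theorem 3. Suppose that on each trial after the $m$th, with probability at least $1-\epsilon/6$, $A$ predicts using a $k$-minimizer for the most recent $m$ examples. If $\Delta\le\epsilon/(12k(m+1))$ and the targets are $(\Delta,D)$-admissible, then each of these predictions is wrong with probability at most $\epsilon$. In particular, if $m$ is the least integer satisfying (3.2), then $A$ $(\epsilon,\Delta)$-tracks $\mathcal H$ whenever*

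$$\Delta\le\frac{\epsilon^2}{300\,kd\ln\frac{24}{\epsilon}}. \tag{3.6}$$

**Proof:** Targets $j$ trials apart differ with probability at most $j\Delta$. On any $m+1$ consecutive trials, the sum in (1.1) is therefore at most $m(m+1)\Delta/2\le m\epsilon/(24k)$. Apply Theorem 3 to these trials, regarding any earlier examples as part of $\sigma$. The least $m$ satisfying (3.2) has $m+1\le\frac{25d}{\epsilon}\ln\frac{24}{\epsilon}$, which gives (3.6). $\Box$

## 4 Conclusions

The tracking theorem of Helmbold and Long follows from Sauer's lemma, a count of $r$-element subsets, and linearity of expectation. Their efficient algorithm for approximately minimizing disagreements and their limits on the tolerable drift are separate results, which we have not reproved.

The earlier targets enter the proof of Theorem 3 only through $\mathbf E(N)$. They need not belong to $\mathcal H$, and the first $m$ labels may even be chosen by an adversary who sees all of $x_1,\ldots,x_m$. It is enough that $f_{m+1}\in\mathcal H$ be fixed in advance and disagree with at most $m\epsilon/(24k)$ labels on average.

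Helmbold and Long also suggest giving older examples gradually smaller weights. The count in Lemma 2 treats all positions in the sample alike, and we do not know whether an equally short argument handles such weights.
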